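\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Sphere Side Distortion of Multiple Description Lattice
Vector Quantizers Is Optimal up to a Bounded Number of Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard index assignments for multiple description lattice vector
quantizers (MDLVQ) have a high-resolution side distortion proportional
to the normalized second moment of a sphere. Existing optimality
results for these assignments require the side codebooks to be
prescribed lattices. We prove a converse that covers all index
assignments and all side codebooks. Fix the number of descriptions $K$.
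For every $L$-dimensional lattice, every source with a density and
finite differential entropy, and every rate, the total entropy needed
for a given one-description mean square error is at most $C_K$ nats per
vector below the sphere formula. The constant $C_K$ depends only on
$K$; we do not determine its value.

Index assignment therefore costs $\frac12\ln L+O(1)$ nats beyond the
Ozarow-type bound, in addition to the space-filling loss of the
lattice. The cause is that the central cells have equal volumes. For an
arbitrary quantizer whose logarithmic cell sizes have mean absolute
deviation $\sigma$, we show that the cost is at least
$\ln(\sqrt L/(1+\sigma))-O(1)$. For sources of finite variance and
$0<\sigma\le\sqrt L$, this is attained at high resolution up to the
$O(1)$ term.
\end{abstract}

\section{Introduction}

A multiple description code sends a source vector as $K$ separately
decodable indices, so that a lost packet lowers the quality of the
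reconstruction without preventing it. The usual way of building such a
code from a quantizer is due to Vaishampayan \cite{V93}. The source is
quantized finely, and a one-to-one map, the index assignment, labels
each central cell with $K$ indices. In multiple description lattice
vector quantization (MDLVQ) the central cells are the Voronoi cells of
a lattice in $\R^L$. Once the lattice is chosen, what remains is to
design the labels and their reconstruction points.

Vaishampayan, Sloane and Servetto \cite{VSS} took two side codebooks
equal to a sublattice. They found that at high resolution the side
distortion is governed by the normalized second moment of a sphere,
whatever the lattice. {\O}stergaard {\it et al.} \cite{OJH} extended
the construction to $K$ descriptions. Huang and Wu \cite{HW} introduced
the $K$-fraction lattice, which gives a greedy linear-time assignment
and a closed form for its distortion. Zhang {\it et al.} \cite{ZOKK}
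expressed the constant as the normalized second moment of a sphere of
dimension $(K-1)L$. We call the resulting value the sphere side
distortion.

The optimality results of \cite{HW}, and those of \cite{ZKK} for
translated scalar lattices, compare assignments after the side
codebooks have been fixed. A designer is not bound by that choice. Side
codewords can be clustered or repeated, and side cells can have unequal
probabilities. This freedom has real value: for $L=1$ and $K=2$, the
two-stage quantizer of Liu and Zhu \cite{LZ} is $0.58$ dB better than
the sphere formula.

To our knowledge, the converses available for unrestricted assignments
are of two kinds. The combinatorial bounds of Berger-Wolf and Reingold
\cite{BWR} and of Balogh and Csirik \cite{BC} concern scalar
quantizers. The bounds that descend from Ozarow's argument
\cite{Oz,Za,VKG,WV} hold in every dimension. However, even after the
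space-filling loss of the central lattice is accounted for, they lie
$\frac12\ln L+O(1)$ nats per vector below the sphere formula. This gap
is as large as the whole space-filling loss of a spherical cell. The
dispersion results of \cite{SO} concern unrestricted Gaussian codes and
do not address it. Goyal {\it et al.} \cite{GKK} and Tian and Hemami
\cite{TH} improved on MDLVQ by making the central cells unequal. These
works leave open whether the sphere term is forced by the central
lattice or is an artifact of sublattice labels.

In this paper we show that it is forced by the central lattice, up to a
bounded term. For fixed $K$, no index assignment with any side
codebooks improves on the sphere formula by more than a constant number
of bits per vector. The distortion in this statement is the mean square
error from one description. The conclusion extends to receivers of
several descriptions that average them, as in \cite{OJH,HW}. The
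converse assumes neither high resolution nor periodicity. It follows
from a bound for all multiple description quantizers, which measures
how unequal the central cells must be to avoid the loss.

The difficulty is that unrestricted codebooks might contain far more
tuples of one particular spread than a volume count predicts. Points on
two spheres in orthogonal subspaces, for example, are all at the same
distance from each other. We exclude this by proving that an inner
product of two independently drawn side codewords cannot concentrate on
a short interval. Results of this type are known for large subsets of
Gaussian space and of the cube \cite{CR,RY}, but side codebooks are not
of that form. Our proof starts from Ozarow's auxiliary Gaussian noise
and uses two classical tools, Mehler's formula and Esseen's inequality.
The main new step is a bound on the overlap of two codewords from the
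same codebook.

Section \ref{sec:prelim} formulates the problem and states the results.
Section \ref{sec:decomp} decomposes the redundancy of a quantizer.
Section \ref{sec:anti} proves the anti-concentration bound, and Section
\ref{sec:converse} deduces the converse. Section \ref{sec:tight} shows
that it is tight, and Section \ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $K\ge2$ is fixed and $n=(K-1)L$. Entropies are in nats per
vector, and $|\cdot|$ is the ordinary Euclidean norm. The constants
$C,C_0,C_1,C_K$ and those implied by $O(\cdot)$ depend only on $K$. The
value of $C$ may change from line to line.

\subsection{Descriptions and Central Cells}

The source $X\in\R^L$ has a density $f$ and finite differential entropy
$h(X)$. A $K$-description quantizer consists of measurable maps from
$\R^L$ to countable sets, which produce indices $S_1,\dots,S_K$ of
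finite entropy, and of arbitrary reconstruction points
$Y_k=y_k(S_k)\in\R^L$. The central cells are the sets on which
$\mathbf S=(S_1,\dots,S_K)$ is constant. We call the quantizer an MDLVQ
if its central cells are the Voronoi cells of a lattice $\Lambda$. We
write $\nu$ for their volume.

We write $P(\mathbf S)$, $P(S_k)$ and so on for the probability of the
observed value. The ratio $P(\mathbf S)/f(X)$ is the volume of the
central cell when $f$ is constant on that cell. We measure the
inequality of the cells by
\begin{equation}
\sigma=\E|J-\E J|,\qquad J=\ln\frac{f(X)}{P(\mathbf S)}.
\end{equation}

\subsection{Distortion}

The side distortion, assumed finite, is
\begin{equation}
d=\frac1{KL}\sum_{k=1}^K\E|X-Y_k|^2 .
\end{equation}
Let $\bar Y=K^{-1}\sum_kY_k$. A receiver that gets $k$ randomly chosen
descriptions and averages them has distortion \cite{OJH,HW}
\begin{equation}
\label{eq:Dk}
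D_k=\frac1L\,\E\Big[|X-\bar Y|^2+\frac{K-k}{(K-1)k}\cdot\frac1K
\sum_{i=1}^K|Y_i-\bar Y|^2\Big]\ \ge\ \frac{K-k}{(K-1)k}\,d .
\end{equation}
The inequality holds because $D_1=d$.

\subsection{Rate and Redundancy}

The redundancy of the quantizer is $\sum_kH(S_k)-H(\mathbf S)$.
Ozarow's argument bounds it below by
\begin{equation}
R_0(d)=(K-1)h(X)-\frac n2\ln\frac{2\pi eKd}{K-1}-\frac L2\ln K ;
\end{equation}
see Remark III.1. Our subject is the excess redundancy
\begin{equation}
\Delta=\sum_{k=1}^KH(S_k)-H(\mathbf S)-R_0(d).
\end{equation}
Both $\Delta$ and $\sigma$ are unchanged when the source and the
quantizer are scaled together. The central distortion does not enter
$\Delta$, so $\Delta$ contains none of the central space-filling loss.

For an MDLVQ, define the real number $N$ by
\begin{equation}
\label{eq:N}
\frac1K\sum_{k=1}^KH(S_k)=h(X)-\ln(N\nu).
\end{equation}
For a sublattice design at high resolution, $N$ is the sublattice
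index. The sphere side distortion is
\begin{equation}
d_{\rm sph}=(K-1)K^{-\frac K{K-1}}\,G_n\,N^{\frac{2K}n}\nu^{\frac2L},
\qquad G_n=\frac{\Gamma(n/2+1)^{2/n}}{(n+2)\pi}.
\end{equation}
Stirling's formula gives
\begin{equation}
\label{eq:stirling}
\frac n2\ln(2\pi eG_n)=\frac12\ln(\pi n)-1+O(1/n).
\end{equation}

\subsection{Optimal MDLVQ Design}

The design problem is to minimize $d$ for given $\Lambda$ and total
entropy, over all index assignments and side codebooks. We obtain the
converse for this problem from the following general bound.

\begin{theorem}
\label{th:general}
There is a constant $C_K$ such that, in every dimension $L$, every
source and every $K$-description quantizer as above satisfy
\[
\Delta\ \ge\ \ln\frac{\sqrt L}{1+\sigma}-C_K .
\]
\end{theorem}

\begin{theorem}
\label{th:lattice}
If all central cells have volume at most $\nu$, and in particular for
every MDLVQ, then
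\begin{equation}
\label{eq:lattice}
\sum_{k=1}^KH(S_k)\ \ge\ h(X)-\ln\nu+R_0(d)+\frac12\ln L-C_K-\ln3 .
\end{equation}
Consequently $d\ge e^{-C/L}d_{\rm sph}$.
\end{theorem}

Theorem \ref{th:tight} in Section \ref{sec:tight} gives the matching
constructions.

We use two standard facts. The first is the Donsker--Varadhan
inequality
\begin{equation}
\label{eq:DV}
\E_P\Psi\le D(P\|Q)+\ln\E_Qe^{\Psi}.
\end{equation}
The second is that, for any random variable $\ell$,
\begin{equation}
\label{eq:neg}
\E e^{-\ell}\le1\quad\Longrightarrow\quad
\E\ell\ge0\ \text{ and }\ \E\max(-\ell,0)\le1 .
\end{equation}

\section{Decomposition of the Redundancy}
\label{sec:decomp}

Following Ozarow, let $Z=X-\xi$, where $\xi$ is a standard Gaussian
vector independent of $X$. Let $f_Z$ be the density of $Z$, and let
$\varphi_v$ be the density of $\mathcal N(0,vI)$.

\subsection{Choice of Scale}

The natural normalization is $d=K-1$. We move slightly away from it, to
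a scale at which the conditional mean of $\xi$ is nearly linear.

\begin{lemma}
\label{lem:scale}
The source and the quantizer can be scaled so that $d=(K-1)/t$ for some
$t\in[1,1+L^{-1/2}]$, and
\begin{equation}
\label{eq:scale}
\E\Big|\E[\xi\mid S_1,Z]-\frac{Y_1-Z}{1+d}\Big|^2\le4\sqrt L\,(1+D')^2,
\qquad
D'=\E\ln\frac{f_{Z|S_1}(Z|S_1)}{\varphi_{1+d}(Z-Y_1)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
First scale so that $d=K-1$, and put $Z_t=X-\sqrt t\,\xi$. Let
$\psi(t)$ be the divergence of the law of $Z_t$ given $S_1$ from
$\mathcal N(Y_1,(K-1+t)I)$, averaged over $S_1$. It is finite for
$t>0$. The conditional score of $Z_t$ is $\E[X-Z_t\mid S_1,Z_t]/t$, so
de Bruijn's identity gives
\[
-\psi'(t)=\frac12\,\E\Big|\frac{\E[X-Z_t\mid S_1,Z_t]}t
-\frac{Y_1-Z_t}{K-1+t}\Big|^2 .
\]
Since $\psi\ge0$, the integral of $-\psi'/(1+\psi)^2$ over
$[1,1+L^{-1/2}]$ is less than $1$. Hence
$-\psi'(t)\le\sqrt L(1+\psi(t))^2$ at some point $t$ of that interval.
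Now scale everything by $t^{-1/2}$. Then $\psi(t)$ becomes $D'$, and
(\ref{eq:scale}) follows because $t\le2$.
\end{IEEEproof}

We keep this scale until the end of the proof of Theorem
\ref{th:general}.

\subsection{Two Groups of Descriptions}

Split the descriptions into $T_1=S_1$ and $T_2=(S_2,\dots,S_K)$, with
weights $\alpha_1=1/K$ and $\alpha_2=1-1/K$. Put
$\beta_i=1/\alpha_i-1$, so that $\beta_1\beta_2=1$. Let $\hat Y_i$ be
the average of the reconstruction points in group $i$, and set
\[
\eta_i=X-\hat Y_i,\qquad
U_i=\sqrt{\alpha_i}\,(\hat Y_i-Z)=\sqrt{\alpha_i}\,(\xi-\eta_i),
\qquad g=X-\bar Y .
\]
Thus $U_i$ is a function of $(T_i,Z)$, and
\begin{equation}
\label{eq:sum}
\sqrt{\alpha_1}\,U_1+\sqrt{\alpha_2}\,U_2=\xi-g .
\end{equation}

Let $P$ be the true joint law. Define a second law $Q$ as follows. Draw
$Z$ from $f_Z$, and draw $T_1$ and $T_2$ independently from their
conditional laws given $Z$. If $(T_1,T_2)$ labels a central cell of
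positive probability, draw $X$ from $f$ conditioned on that cell.
Otherwise leave $X$ undefined. Then
\begin{equation}
\imath=\ln\frac{dP}{dQ}
=\ln\frac{P(\mathbf S)\,\varphi_1(\xi)}{f_Z(Z)\,P(T_1|Z)\,P(T_2|Z)} .
\end{equation}
Define also
\[
\ell_*=\ln\frac{f(X)}{f_Z(Z)},\qquad
\ell_0=\ln\frac{P(T_2|Z)}{\prod_{k\ge2}P(S_k|Z)},\qquad
\ell_k=\ln\frac{f_{Z|S_k}(Z|S_k)}{\varphi_K(Z-Y_k)}\quad(1\le k\le K).
\]
Each of these variables is a log-likelihood ratio of a true law against
another probability law. For $\ell_*$, the two laws are that of
$(Z,\xi)$ and the product of its marginals. So (\ref{eq:neg}) applies
to $\imath$ and to each $\ell$. Adding the definitions gives
\begin{align}
W&:=\imath+\ell_0+\sum_{k=1}^K\ell_k+(K-1)\ell_*
=W_0(X)-\ip\xi g,\label{eq:W}\\
W_0(X)&=\ln\frac{P(\mathbf S)f(X)^{K-1}}{\prod_kP(S_k)}
+\frac n2\ln2\pi+\frac{KL}2\ln K+\frac1{2K}\sum_k|X-Y_k|^2 .\nonumber
\end{align}
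Since $W$ is integrable, (\ref{eq:neg}) shows that all of its summands
are integrable. Taking expectations, we get
\begin{equation}
\label{eq:EW}
\E W=\Delta+\frac n2\Big(\frac1t-1+\ln t\Big)\le\Delta+K .
\end{equation}

Remark III.1: The equality in (\ref{eq:EW}) holds at every scale. At
$t=1$ it gives $\Delta\ge0$, which is the Ozarow-type bound. Our gain
will come from $\imath$.

By (\ref{eq:sum}) and
$|\xi|^2=|\xi-g|^2+2\ip\xi g-|g|^2$, we can write $\imath=\Theta+\rho$,
where
\begin{align}
\Theta&=\theta_1(T_1,Z)+\theta_2(T_2,Z)
-\sqrt{\alpha_1\alpha_2}\,\ip{U_1}{U_2},\label{eq:Theta}\\
\rho&=\ell_*-(J-\E J)-\ip\xi g+\tfrac12|g|^2 .\nonumber
\end{align}
Here $\theta_1$ and $\theta_2$ are real functions whose form will not
matter. All error terms will be controlled by
\[
M=1+\E\ell_1+\E\ell_*+\E|g|^2 .
\]
By (\ref{eq:neg}) and the independence of $\xi$ and $g$,
\begin{equation}
\label{eq:rho}
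\E|\ell_*|=O(M),\qquad \E|\rho|=O((1+\sigma)M).
\end{equation}

\subsection{Regular Pairs}

Put $A_i=\E[\xi\mid T_i,Z]$ and $a_i=A_i-\sqrt{\alpha_i}\,U_i$.

\begin{definition}
Let $b\ge1$. The pair $(T_i,Z)$ is $b$-regular if
$\E[\,|\ell_*|\mid T_i,Z]\le b$ and each of
\[
\big||U_i|^2-L\big|,\qquad |a_i|^2,\qquad
\E\Big[\,\big||\xi|^2-L\big|+|\ip\xi{\eta_i}|\ \Big|\ T_i,Z\Big]
\]
is at most $b\sqrt L$. We denote this event by $\mathcal A_i$.
\end{definition}

\begin{lemma}
\label{lem:regular}
If $\Delta\le\sqrt L$, then $P(\mathcal A_i^c)=O(M^2/b)$ for $i=1,2$.
\end{lemma}

\begin{IEEEproof}
By Markov's inequality and (\ref{eq:rho}), it suffices to show that the
three displayed quantities have mean $O(M^2\sqrt L)$. The third has mean
$O(\sqrt L)$, because $\xi$ is independent of $\eta_i$ and
$\E|\eta_i|^2=O(L)$.

1) {\it The norms.} The divergence of the law of $U_1$ from
$\mathcal N(0,I)$ is at most $\E\ell_1$. For a standard Gaussian vector
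$U$, the variable $\exp(||U|^2-L|/(4\sqrt L))$ has bounded mean. So
(\ref{eq:DV}) gives $\E||U_1|^2-L|=O(M\sqrt L)$. Next,
\[
|\xi-\sqrt{\alpha_1}U_1|^2=(1-2\alpha_1)|\xi|^2
+2\alpha_1\ip\xi{\eta_1}+\alpha_1|U_1|^2 ,
\]
which differs from $\alpha_2L$ by $O(M\sqrt L)$ in mean absolute value.
By (\ref{eq:sum}), it differs from $\alpha_2|U_2|^2$ by
$O(\sqrt{LM}+M)$ in the same sense. Hence
$\E||U_2|^2-L|=O(M\sqrt L)$.

2) {\it The vector $a_1$.} Let $q=K/(1+d)=1+O(L^{-1/2})$. Then
\[
D'-\E\ell_1=\frac L2(q-1-\ln q)+\frac{q-1}2\big(\E|U_1|^2-L\big)=O(M).
\]
Replacing the denominator $1+d$ by $K$ on the left of (\ref{eq:scale})
changes the vector there by one of mean square $O(1)$. Thus
$\E|a_1|^2=O(M^2\sqrt L)$.

3) {\it The vector $a_2$.} By (\ref{eq:sum}),
$a_2=\E[g-a_1\mid T_2,Z]+w$, where $w=\E[A_1\mid T_2,Z]$. Draw $\xi''$
from the law of $\xi$ given $(T_1,Z)$, conditionally independently of
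$T_2$. Then $\E\ip w{\xi''}=\E|w|^2$. The divergence of the law of
$(T_2,Z,\xi'')$ from $P_{T_2,Z}\otimes\mathcal N(0,I)$ is
\[
I(T_2;\xi''|Z)+\E\ell_*\le I(T_1;T_2|Z)+\E\ell_*
\le\E\imath+\E\ell_*\le\E W .
\]
The first two inequalities are data processing. Apply (\ref{eq:DV})
with $\Psi=\ip w{\xi''}-\frac12|w|^2$. This gives
$\E|w|^2\le2\E W=O(\sqrt L)$, and so $\E|a_2|^2=O(M^2\sqrt L)$.
\end{IEEEproof}

\section{Anti-concentration of Side Codewords}
\label{sec:anti}

In this section we show that, under $Q$ and on regular pairs, $\Theta$
falls in a unit interval with probability $O(b/\sqrt L)$. We first
study two codewords of the same group and then pass to two different
groups.

\subsection{Two Codewords of the Same Group}

Fix $i\in\{1,2\}$ and drop the subscript. Let $P_2$ be the law under
which $Z$ has density $f_Z$ and $X,X'$ are independent samples from the
law of $X$ given $Z$. Primed variables are computed from $(X',Z)$.

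\begin{lemma}
\label{lem:overlap}
There is $r_0>0$, depending only on $K$, such that for $0<r\le r_0$,
\[
\ln\E_{P_2}\big[1_{\mathcal A}1_{\mathcal A'}e^{r\ip U{U'}}\big]
\le\frac12\Big(1+\frac23\beta\Big)r^2L+b+O\big(r^3L+rb\sqrt L\big).
\]
\end{lemma}

\begin{IEEEproof}
We may assume that the expectation is positive. Let $\tilde P$ have
density proportional to $1_{\mathcal A}1_{\mathcal A'}e^{r\ip U{U'}}$
with respect to $P_2$, and write $\tilde\E$ for its expectation. The
quantity to be bounded equals
\begin{equation}
\label{eq:gibbs}
r\,\tilde\E\ip U{U'}-D(\tilde P\|P_2).
\end{equation}
The law $\tilde P$ is symmetric in the two samples, and its density
depends only on $(Z,T,T')$. Given $(Z,T,T')$, the samples $X$ and $X'$
are therefore still independent and have their original conditional
laws.

Let $P^\circ$ be the law under which $X$ has density $f$, the vectors
$\xi,\xi'$ are standard Gaussian, these three are independent, and
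$Z=X-\xi$, $X'=Z+\xi'$. Then $dP_2/dP^\circ=e^{\ell_*'}$. By regularity,
\begin{equation}
\label{eq:Dcirc}
D^\circ:=D(\tilde P\|P^\circ)\le D(\tilde P\|P_2)+b .
\end{equation}
Put $B=D^\circ+b\sqrt L$ and $u=\tilde\E\ip\xi{\xi'}=\tilde\E\ip A{A'}$.

1) {\it The moments under $\tilde P$.} Under $P^\circ$, the vector
$\xi'$ is independent of $a$. Applying (\ref{eq:DV}) with
$\Psi=\pm\ip a{\xi'}-\frac12|a|^2$ gives
\[
\tilde\E\ip a{A'}=\tilde\E\ip a{\xi'}=O(B).
\]
The same holds for $\ip{a'}A$ by symmetry, and $|\ip a{a'}|\le B$. We
have $U=(A-a)/\sqrt\alpha$ and $\E[\eta\mid T,Z]=-\beta A+a/\alpha$.
Conditional independence now gives
\begin{equation}
\label{eq:moments}
\begin{gathered}
\tilde\E\ip U{U'}=u/\alpha+O(B),\qquad
\tilde\E\ip\eta{\eta'}=\beta^2u+O(B),\\
\tilde\E\ip\eta{\xi'}=\tilde\E\ip{\eta'}\xi=-\beta u+O(B).
\end{gathered}
\end{equation}
Since $|\eta|^2=|U|^2/\alpha-|\xi|^2+2\ip\xi\eta$, regularity also gives
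\begin{equation}
\label{eq:diag}
\tilde\E|\eta|^2=\tilde\E|\eta'|^2=\beta L+O(B),\qquad
\tilde\E\ip{\eta'}{\xi'}=O(B).
\end{equation}

2) {\it An exact exponential moment under $P^\circ$.} Let
$\xi_\pm=(\xi\pm\xi')/\sqrt2$. Under $P^\circ$ the vectors $X$, $\xi_-$
and $\xi_+$ are independent, and $X'=X-\sqrt2\,\xi_-$. So $\eta$ is a
function of $X$, and $\eta'$ is a function of $(X,\xi_-)$. For
$0<x\le\frac12$ put $w_+=-x(\eta+\eta')/\sqrt2$, $w_-=x\eta/\sqrt2$, and
\[
\Psi=\Big[\frac x2|\xi_+|^2+\ip{w_+}{\xi_+}-\frac{|w_+|^2}{2(1-x)}\Big]
+\Big[-\frac x2|\xi_-|^2+\ip{w_-}{\xi_-}-\frac{|w_-|^2}{2(1+x)}\Big].
\]
Integrating first over $\xi_+$ and then over $\xi_-$, we find
$\E_{P^\circ}e^\Psi=(1-x^2)^{-L/2}$. In the original variables,
\[
\Psi=x\ip\xi{\xi'}-x\ip\eta{\xi'}-\frac x2\ip{\eta'}{\xi+\xi'}
-\frac{x^2|\eta+\eta'|^2}{4(1-x)}-\frac{x^2|\eta|^2}{4(1+x)} .
\]

3) {\it Comparison.} Let $\kappa=1+\frac32\beta$. By (\ref{eq:moments})
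and (\ref{eq:diag}),
\[
\tilde\E\Psi=\kappa xu-\tfrac34\beta x^2L+O(x^3L+xB+x^2|u|).
\]
Applying (\ref{eq:DV}) to $\pm x\ip\xi{\xi'}$ shows that
$x|u|\le D^\circ+O(x^2L)$, so the last error term is absorbed by the
other two. Now apply (\ref{eq:DV}) to $\Psi$ and use the first relation
in (\ref{eq:moments}). For a suitable $C_0$ and all
$x\in(0,\frac12]$,
\[
\kappa\alpha x\,\tilde\E\ip U{U'}\le(1+C_0x)D^\circ+\tfrac12\kappa x^2L
+C_0\big(x^3L+xb\sqrt L\big).
\]
For small $r$, choose $x$ so that $\kappa\alpha x=r(1+C_0x)$. Then
$x=r/(\kappa\alpha)+O(r^2)$, and dividing by $1+C_0x$ gives
\[
r\,\tilde\E\ip U{U'}\le D^\circ+\frac{r^2L}{2\kappa\alpha^2}
+O\big(r^3L+rb\sqrt L\big).
\]
Finally,
$1/(\kappa\alpha^2)=(1+\beta)^2/(1+\frac32\beta)\le1+\frac23\beta$. The
lemma follows from (\ref{eq:gibbs}) and (\ref{eq:Dcirc}).
\end{IEEEproof}

Remark IV.1: What matters is that the coefficient of $\beta$ is smaller
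than $1$. Using only the independence of $\xi'$ from $(X,\xi)$ would
give the coefficient $1$. That weaker estimate is compatible with $U_1$
and $U_2$ lying in orthogonal subspaces of dimensions $\alpha_1L$ and
$\alpha_2L$, in which case their inner product is constant. The
improvement comes from the fact that the quantizer does not depend on
$Z$. This is what makes $\xi_+$ independent of both errors under
$P^\circ$.

\subsection{Codewords of Different Groups}

\begin{lemma}
\label{lem:anti}
For all $b\ge1$ and $y\in\R$,
\[
Q\big(\mathcal A_1\cap\mathcal A_2\cap\{y\le\Theta\le y+1\}\big)
=O(b/\sqrt L).
\]
\end{lemma}

\begin{IEEEproof}
Put $F(\omega)=\E_Q[1_{\mathcal A_1}1_{\mathcal A_2}
e^{\mathrm i\omega\Theta}]$. By Esseen's inequality \cite{Es}, for each
$\omega_0\in(0,1]$ the probability in question is at most an absolute
constant times $\omega_0^{-1}\int_{-\omega_0}^{\omega_0}|F|$. We shall
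take $\omega_0$ small, depending only on $K$. For $|\omega|\le\omega_0$
let $s$ be the small solution of
$s/(1+s^2)=-\omega\sqrt{\alpha_1\alpha_2}$. By (\ref{eq:Theta}),
\[
F(\omega)=\E_Q\Big[\chi_1\chi_2
\exp\frac{\mathrm is\ip{U_1}{U_2}}{1+s^2}\Big],
\]
where $\chi_i$ is a function of $(T_i,Z)$ with $|\chi_i|=1_{\mathcal A_i}$.

Let $h_\gamma$, $\gamma\in\{0,1,\dots\}^L$, be the Hermite polynomials
that are orthonormal for $\mathcal N(0,I)$, and let $|\gamma|$ be the
total degree. Mehler's formula states that, for complex $|r|<1$,
\[
\mathcal M_r(v,w):=\sum_\gamma r^{|\gamma|}h_\gamma(v)h_\gamma(w)
=(1-r^2)^{-L/2}\exp\frac{2r\ip vw-r^2(|v|^2+|w|^2)}{2(1-r^2)} .
\]
At $r=\mathrm is$ this reads
\[
\exp\frac{\mathrm is\ip vw}{1+s^2}
=\frac{\mathcal M_{\mathrm is}(v,w)}{m(v)m(w)},\qquad
m(v)=(1+s^2)^{-L/4}\exp\frac{s^2|v|^2}{2(1+s^2)} .
\]
Let $c_{i,\gamma}=\E[\chi_ih_\gamma(U_i)/m(U_i)\mid Z]$ and
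$r_i=|s|/\sqrt{\beta_i}$. Then $r_1r_2=s^2$. Under $Q$ the groups are
independent given $Z$, so the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:CS}
|F(\omega)|^2=\Big|\E\sum_\gamma(\mathrm is)^{|\gamma|}
c_{1,\gamma}c_{2,\gamma}\Big|^2
\le\prod_{i=1}^2\E\sum_\gamma r_i^{|\gamma|}|c_{i,\gamma}|^2
\le\prod_{i=1}^2\E_{P_2}\Big[1_{\mathcal A_i}1_{\mathcal A_i'}
\frac{\mathcal M_{r_i}(U_i,U_i')}{m(U_i)m(U_i')}\Big].
\end{equation}
The last step uses $\mathcal M_{r_i}>0$. Sums and expectations can be
interchanged because $U_i$ is bounded on $\mathcal A_i$.

Write $\varepsilon=|s|^3L+|s|b\sqrt L$. On regular pairs
$||U_i|^2-L|\le b\sqrt L$, and therefore
\[
\ln m(U_i)=\tfrac14s^2L+O(\varepsilon),\qquad
\ln\mathcal M_{r_i}(U_i,U_i')=\frac{r_i\ip{U_i}{U_i'}}{1-r_i^2}
-\tfrac12r_i^2L+O(\varepsilon).
\]
Apply Lemma \ref{lem:overlap} with $r=r_i/(1-r_i^2)$. The logarithm of
each factor on the right of (\ref{eq:CS}) is at most
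\[
\tfrac13\beta_ir_i^2L-\tfrac12s^2L+b+O(\varepsilon)
=-\tfrac16s^2L+b+O(\varepsilon).
\]
If $\omega_0$ is small enough and $C_1$ is large enough, it follows that
$|F(\omega)|\le e^{-s^2L/12}$ whenever $|\omega|\le\omega_0$ and
$|s|\ge C_1b/\sqrt L$. For smaller $|s|$ use $|F|\le1$. Since $|s|$ and
$|\omega|$ are comparable,
$\int_{-\omega_0}^{\omega_0}|F|=O(b/\sqrt L)$.
\end{IEEEproof}

\section{Converse for Arbitrary Index Assignments}
\label{sec:converse}

\subsection{Proof of Theorem \ref{th:general}}

We may assume $\Delta\le\sqrt L$, since otherwise there is nothing to
prove. Put
\[
y_0=\ln\frac{\sqrt L}{(1+\sigma)M^3}.
\]
For $0<\delta\le1$ take $b=M^2/\delta$ and $R=(1+\sigma)M/\delta$. By
Lemma \ref{lem:regular} and (\ref{eq:rho}), the event
\[
\mathcal G=\mathcal A_1\cap\mathcal A_2\cap\{|\rho|\le R\}
\]
has $P(\mathcal G^c)=O(\delta)$. On
$\mathcal G\cap\{y-1<\imath\le y\}$ we have $dP/dQ\le e^y$, and $\Theta$
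lies in a fixed interval of length $2R+1$. By Lemma \ref{lem:anti},
\[
P\big(\mathcal G\cap\{y-1<\imath\le y\}\big)
=O\big(e^yRb/\sqrt L\big)=O\big(e^{y-y_0}\delta^{-2}\big).
\]
Summing over $y,y-1,y-2,\dots$ gives
$P(\imath\le y)=O(\delta+e^{y-y_0}\delta^{-2})$. For $x\ge0$ take
$y=y_0-x$ and $\delta=e^{-x/3}$. Then
$P(\imath\le y_0-x)=O(e^{-x/3})$, and hence
\begin{equation}
\label{eq:expmoment}
\E e^{-(\imath-y_0)/4}\le C .
\end{equation}

It remains to remove the dependence of $y_0$ on $M$. We do this by
showing that a large $M$ itself costs rate. By Jensen's inequality,
(\ref{eq:expmoment}) gives $\E\imath\ge y_0-C$. So by (\ref{eq:W}),
\begin{equation}
\label{eq:first}
\E W\ge y_0+\E\ell_1+\E\ell_*-C .
\end{equation}
Next, $W-\imath$ is a sum of $2K$ variables $\ell$, counted with
multiplicity, each satisfying $\E e^{-\ell}\le1$. Put
$\vartheta=1/(2K+4)$. H\"older's inequality and (\ref{eq:expmoment})
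give $\E e^{-\vartheta(W-y_0)}\le C$. On the other hand, integrating
over $\xi$ in (\ref{eq:W}) and using Jensen's inequality,
\[
\E e^{-\vartheta W}=\E e^{-\vartheta W_0(X)+\vartheta^2|g|^2/2}
\ge e^{-\vartheta\E W+\vartheta^2\E|g|^2/2}.
\]
Therefore
\begin{equation}
\label{eq:second}
\E W\ge y_0+\frac\vartheta2\,\E|g|^2-C .
\end{equation}
Average (\ref{eq:first}) and (\ref{eq:second}), and use (\ref{eq:EW}).
We obtain
\begin{equation}
\label{eq:final}
\Delta\ge\ln\frac{\sqrt L}{1+\sigma}+\frac\vartheta4M-3\ln M-C .
\end{equation}
The function $\frac\vartheta4M-3\ln M$ is bounded below on $M\ge1$. This
proves the theorem. \hfill$\blacksquare$

Remark V.1: Inequality (\ref{eq:final}) also describes the good
quantizers. If $\Delta\le\sqrt L$ and $\Delta$ is within a constant of
the bound, then $M=O(1)$. The term $|X-\bar Y|^2$ in (\ref{eq:Dk}) then
contributes only a fraction $O(1/L)$ of $d$. Such a quantizer must keep
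the centroid of each label close to the cell it labels, in mean square.
This is the rule on which the $K$-fraction assignment is built.

\subsection{Proof of Theorem \ref{th:lattice}}

Since each central cell has volume at most $\nu$, we have
$\E e^{-(J+\ln\nu)}\le1$. Put
\[
\mu=\E J+\ln\nu=H(\mathbf S)-h(X)+\ln\nu .
\]
By (\ref{eq:neg}), $\mu\ge0$ and $\sigma=2\E\max(\E J-J,0)\le2\mu+2$.
Hence $\mu-\ln(1+\sigma)\ge-\ln3$. Now
\[
\sum_kH(S_k)=h(X)-\ln\nu+R_0(d)+\mu+\Delta ,
\]
so (\ref{eq:lattice}) follows from Theorem \ref{th:general}.
Substituting (\ref{eq:N}) and solving for $d$ gives
\[
d\ge(K-1)K^{-\frac K{K-1}}N^{\frac{2K}n}\nu^{\frac2L}\cdot
\frac{L^{1/n}e^{-C/n}}{2\pi e}.
\]
By (\ref{eq:stirling}), the last factor is at least $e^{-C/L}G_n$.
\hfill$\blacksquare$

\subsection{Consequences for MDLVQ}

Combining Theorem \ref{th:lattice} with (\ref{eq:Dk}) bounds all the
averaging receivers at once. It therefore bounds their contribution to
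the expected distortion at every loss probability.

\begin{corollary}
\label{cor:avg}
Every MDLVQ satisfies
$D_k\ge e^{-C/L}\,\frac{K-k}{(K-1)k}\,d_{\rm sph}$ for $1\le k<K$.
\end{corollary}

Let $G_\Lambda$ be the normalized second moment of $\Lambda$, so that
$d_c=G_\Lambda\nu^{2/L}$ is its high-resolution central distortion. A
sphere has the least second moment for its volume, so
$G_\Lambda\ge G_L$. Apply (\ref{eq:stirling}) with $L$ in place of $n$,
and substitute for $\nu$ in (\ref{eq:lattice}).

\begin{corollary}
Every MDLVQ satisfies
\[
\sum_{k=1}^KH(S_k)\ \ge\
\Big[h(X)-\frac L2\ln(2\pi ed_c)+R_0(d)\Big]+\ln L-C .
\]
\end{corollary}

The bracket is the high-resolution rate-distortion bound for side
distortion $d$ and central distortion $d_c$. A lattice quantizer with
several descriptions thus pays the loss $\frac12\ln L$ at least twice,
once for the shape of its cells and once for their labels.

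\section{Tightness of the Converse}
\label{sec:tight}

We recall the assignment of Huang and Wu \cite{HW}. Let
$\Lambda_s=Km\Lambda$ for a positive integer $m$. The centroids of
tuples in $\Lambda_s^K$ form the $K$-fraction lattice $\Lambda_s/K$.
Assign each point of $\Lambda$ to a nearest $\tau\in\Lambda_s/K$,
breaking ties in a translation-invariant way, so that each $\tau$
receives $m^L$ points. Label these points with the $m^L$ tuples of
centroid $\tau$ that have the smallest $\sum_k|\lambda_k-\tau|^2$. Make
all choices compatible with translation by $\Lambda_s$.

Part (a) below is the known performance of this design
\cite{VSS,HW,ZOKK}. We include the short argument because it also gives
part (b).

\begin{theorem}
\label{th:tight}
Suppose that $X$ also has finite variance.

(a) For any lattice $\Lambda$, scale the $K$-fraction design by $c$. Let
$c\to0$ and then $m\to\infty$. Then $\sigma\to0$,
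\[
\Delta\to\frac n2\ln(2\pi eG_n)=\frac12\ln L+O(1),\qquad
\frac{D_k}{d_{\rm sph}}\to\frac{K-k}{(K-1)k}\quad(1\le k<K).
\]

(b) For every $\sigma_0>0$, the infimum of $\Delta$ over all
$K$-description quantizers with $\sigma\le\sigma_0$ is
\[
\max\Big(0,\ \ln\frac{\sqrt L}{1+\sigma_0}\Big)+O(1).
\]
\end{theorem}

\begin{IEEEproof}
Consider a periodic partition into bounded cells, with finitely many
cells per period, and scale it by $c\to0$. Let $v(X)$ be the volume of
the cell containing $X$, and let $\bar f$ be the average of $f$ over
each cell. The entropy of the partition is $h(\bar f)-\E\ln v(X)$. We
have $h(\bar f)\ge h(f)$. Also $\bar f\to f$ in $L^1$ with convergent
second moments, so upper semicontinuity of entropy gives
$h(\bar f)\to h(f)$. Thus $D(f\|\bar f)\to0$, and by Pinsker's
inequality $\E|\ln(f/\bar f)(X)|\to0$. Finally, $X/c$ modulo the period
tends to the uniform law in total variation. We may therefore compute
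all limits with a source that is uniform over one period.

Let $\nu_s$ be the cell volume of $\Lambda_s$. By translation
invariance, every side cell has volume $\nu_s$. For each $\tau$, the
vectors $z=(\lambda_k-\tau)_{k\le K}$ of the tuples with centroid
$\tau$ lie in the $n$-dimensional space $\sum_kz_k=0$. They form a
translate of the lattice $A_{K-1}\otimes\Lambda_s$, whose cell volume is
$K^{L/2}\nu_s^{K-1}$.

In (a), the $m^L$ shortest of these vectors become equidistributed in a
ball as $m\to\infty$. For (b), let $w$ be a standard Gaussian density on
the same space, conditioned on a bounded shell. Let $w_T$ be its
dilation by a factor $T\to\infty$, with $\Lambda_s$ fixed. Divide the
Voronoi cell of $\tau$ in $\Lambda_s/K$ among the tuples of centroid
$\tau$, giving each a volume proportional to $w_T(z)$. Case (a) fits the
same description, with $w_T$ the uniform density on its ball.

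In both cases Riemann sums give
\[
v=K^{-L/2}\nu_s^K\,w_T(z)(1+o(1)),\qquad
d=\frac{\E_{w_T}|z|^2}{KL}(1+o(1)).
\]
The term $|X-\bar Y|^2$ is negligible, because $X-\bar Y$ stays on the
scale of one cell of $\Lambda_s$. Substituting in the definitions,
\begin{equation}
\label{eq:limit}
\Delta\to\frac n2\ln\frac{2\pi e\,\E_w|z|^2}n-h(w),\qquad
\sigma\to\E_w\big|\ln w-\E_w\ln w\big| .
\end{equation}
For the uniform density on a ball these limits are
$\frac n2\ln(2\pi eG_n)$ and $0$. The ball has volume
$K^{-L/2}N^K\nu^{K-1}(1+o(1))$, so $d/d_{\rm sph}\to1$. Together with
(\ref{eq:Dk}), this proves (a).

The lower bound in (b) follows from Theorem \ref{th:general} and Remark
III.1. The upper bound for $\sigma_0\le2$ follows from (a). For
$\sigma_0>2$, put $s=\min(\sigma_0/2,\sqrt L)$ and use the shell
$||z|^2-n|\le2s$. On this shell $\ln w$ ranges over an interval of
length at most $2s$, so the limit of $\sigma$ is at most $s<\sigma_0$.
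The limit of $\Delta$ in (\ref{eq:limit}) is the least divergence of
$w$ from a centered isotropic Gaussian. It is therefore at most the
negative logarithm of the standard Gaussian measure of the shell. By
Stirling's formula, the chi-square density with $n$ degrees of freedom
is at least $1/(C\sqrt L)$ on $[n,n+2\sqrt L]$. So the limit of $\Delta$
is at most $\ln(\sqrt L/s)+O(1)$.
\end{IEEEproof}

Remark VI.1: To keep $\Delta$ bounded as $L$ grows, one needs $\sigma$
of order at least $\sqrt L$. At high resolution, the volumes of the
central cells must then differ by factors exponential in $\sqrt L$.
Changing the cell volumes of a lattice by bounded factors reduces the
best achievable $\Delta$ by only $O(1)$.

\section{Conclusion}
\label{sec:concl}

We proved a converse for MDLVQ that places no restriction on the index
assignment or on the side codebooks. For fixed $K$, the sphere side
distortion cannot be reduced by more than a factor $1+O(1/L)$, which
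corresponds to a bounded number of bits per vector. In this sense the
greedy $K$-fraction assignment is optimal at high resolution among all
assignments, for one-description and averaging receivers. Its distance
from the Ozarow-type bound is caused by the equal volumes of the central
cells. Up to a bounded term, we also determined how that distance falls
as the volumes are allowed to vary.

Our proof does not determine the bounded term or its dependence on $K$,
and so it gives no numerical bound in small dimensions. It also makes no
claim about receivers that decode a proper subset of two or more
descriptions by a rule other than averaging. By \cite{LZ}, the sphere
formula is not exactly optimal for $L=1$. Whether the possible gain
tends to zero bits as $L\to\infty$ remains open.

\end{document}
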